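\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[2]{|\!|\!|#1|\!|\!|_{#2}}
\newcommand{\cG}{c_{\Gamma^*}}
\newcommand{\cM}{c_{M^*}}
\newcommand{\cS}{c_{\Sigma^*}}
\DeclareMathOperator{\sign}{sign}

\title{On Support Recovery with the Direct Lyapunov Lasso:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graphical continuous Lyapunov model, a sparse drift matrix determines the
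covariance matrix of Gaussian observations through the Lyapunov equation.
Dettling, Drton and Kolar showed that, under an irrepresentability condition,
a lasso recovers the support of a $p\times p$ drift matrix with $d$ nonzero
entries from a sample of size $\Omega(dp)$. Their proof combines a
perturbation analysis of a $p^2\times p^2$ sample Gram matrix with a
primal-dual witness construction. We give a short proof that uses neither.
It rests on one identity between $p\times p$ matrices and on one estimate
that yields support inclusion, the error bound and uniqueness in turn. The
theorem follows with its original constants. The same argument replaces $d$ by
the squared spectral norm of the adjacency matrix of the graph, so that the
sample size requirement becomes $\Omega(p)$ for graphs of bounded degree.
\end{abstract}

\section{Introduction}

Graphical continuous Lyapunov models, proposed by \citet{fitch} and
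\citet{varando}, describe data in which each of many independent dynamical
systems is measured once, after it has reached equilibrium. Each system follows
a $p$-dimensional Ornstein-Uhlenbeck process
$\mathrm{d}X(t)=M^*X(t)\,\mathrm{d}t+D\,\mathrm{d}W(t)$. The \emph{drift
matrix} $M^*$ is stable, meaning that its eigenvalues lie in the open left
half-plane, and $C=DD^\top$ is known and positive definite. The observations
$X_1,\dots,X_n$ are then independent draws from $N(0,\Sigma^*)$, where
$\Sigma^*$ is the positive definite solution of
\begin{equation}
\label{eq:lyap}
  M^*\Sigma^*+\Sigma^*(M^*)^\top+C=0.
\end{equation}
The aim is to learn the support $S=\{(j,k):M^*_{jk}\neq0\}$, that is, the
directed graph with an edge $k\to j$ for each $(j,k)\in S$.

\subsection{Support Recovery with the Direct Lyapunov Lasso}

With $\hat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top$, the \emph{Direct Lyapunov
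Lasso} estimates $M^*$ by a solution $\hat M$ of
\begin{equation}
\label{eq:lasso}
  \min_{M\in\RR^{p\times p}}\
  \frac12\norm{M\hat\Sigma+\hat\Sigma M^\top+C}_F^2+\lambda\norm{M}_1 .
\end{equation}
The main theorem of \citet[Theorem~3.1]{ddk} gives conditions under which,
with high probability, $\hat M$ is unique, is close to $M^*$ in the max norm
and has support $S$.\footnote{Our numbering refers to the revised arXiv
version, in which the sample size requirement is $\Omega(dp)$ and the proof
occupies Appendices D--F.} Theirs is the only proof known to us. It vectorizes
\eqref{eq:lasso}, expands the Gram matrix in Kronecker products and commutation
matrices, and separately bounds the errors in two parts of this matrix and in
the linear term. It then shows that a block of the sample Gram matrix is
invertible, solves a restricted lasso problem, and constructs and checks a dual
vector. This last part is the primal-dual witness method of \citet{w09}, with
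some of the calculations taken from \citet{lin}.

Two observations shorten the argument. First, the sampling error is only needed
in the gradient of the loss, where it is a sum of products of $p\times p$
matrices that can be bounded directly. Second, irrepresentability controls
\emph{every} matrix supported on $S$ whose gradient is at most $\lambda$ on
$S$, whether or not the matrix solves a lasso problem. Applying this fact to a
projection of $\hat M$, to $\hat M$ itself and to a line through $\hat M$ gives
support inclusion, the error bound and uniqueness, respectively. The only
result we import is the textbook bound on $\hat\Sigma-\Sigma^*$ whose constants
appear in the statement of the original theorem.

Several ingredients have precedents. Expanding a gradient in terms of the
population Hessian is familiar from \citet{ravikumar}, and we use
irrepresentability through the same algebra as \citet{w09} and \citet{lin}.
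Our projection step adapts the argument by which
\citet[Lemma~6.2]{vdgb} exclude false positives for the noiseless lasso.
Bounding the spectral norm of a matrix through its sparsity pattern is standard
in covariance estimation \citep{bickel,elkaroui}.

\subsection{Organization of the Paper}

Section~\ref{sec:grad} treats the gradient. Section~\ref{sec:main} states our
guarantee and deduces the theorem of \citet{ddk} from it. The proof is
completed in Sections~\ref{sec:det} and~\ref{sec:prob}. The appendices contain
details of an example and two remarks, and are not needed for the proof.

\subsection{Motivating Example}

The shorter argument also loses less, as the following family of models shows.

\begin{example}
\label{ex:blocks}
Let $p$ be even, let $C=2I_p$, and let $M^*$ be block diagonal with $p/2$
copies of
\[
  \begin{pmatrix}-1&0\\ e&-2\end{pmatrix},
\]
where $e\neq0$ is small and fixed. The theorem of \citet{ddk} applies once $n$
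is of order $p^3$, because $d=3p/2$ and its constant grows with
$\norm{C}_F^2=4p$. Theorem~\ref{thm:main} gives exact support recovery with $n$
of order $p$. Details are in Appendix~\ref{app:example}.
\end{example}

\subsection{Notation}

The norms $\norm{\cdot}_1$, $\norm{\cdot}_F$ and $\norm{\cdot}_\infty$ are the
entrywise $\ell_1$, $\ell_2$ and max norms, and
$\langle U,V\rangle=\mathrm{tr}(U^\top V)$. The spectral norm is
$\opnorm{\cdot}{2}$, and $\opnorm{\cdot}{\infty}$ is the largest $\ell_1$-norm
of a row. The vector $U_S$ collects the entries of $U\in\RR^{p\times p}$ indexed
by $S$, and $\RR^S=\{U\in\RR^{p\times p}:U_{S^c}=0\}$. We put
\[
  d=|S|,\qquad \cM=\norm{M^*}_\infty,\qquad \cS=\opnorm{\Sigma^*}{2},
  \qquad \Delta=\hat\Sigma-\Sigma^*.
\]

Let $B$ be the $p\times p$ matrix with ones on $S$ and zeros elsewhere, and let
$\kappa=\opnorm{B}{2}$. Then $\kappa\le\norm{B}_F=\sqrt d$. Since
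$|x^\top Uy|\le\norm{U}_\infty\sum_{j,k}B_{jk}|x_j||y_k|$ for $U\in\RR^S$, we
have
\begin{equation}
\label{eq:kappa}
  \opnorm{U}{2}\le\kappa\norm{U}_\infty\qquad\text{for all }U\in\RR^S.
\end{equation}

\section{Gradient of the Direct Lyapunov Lasso}
\label{sec:grad}

Write $\hat A(U)=U\hat\Sigma+\hat\Sigma U^\top$. For symmetric $W$, we have
$\langle W,\hat A(U)\rangle=\langle 2W\hat\Sigma,U\rangle$. Hence the quadratic
part of \eqref{eq:lasso} has gradient
\[
  G(M)=2\big(\hat A(M)+C\big)\hat\Sigma,
\]
and for all matrices $M,N,U$,
\begin{equation}
\label{eq:pair}
  \langle G(M)-G(N),U\rangle=\langle\hat A(M-N),\hat A(U)\rangle .
\end{equation}

The assumptions of \citet{ddk} concern the population Gram matrix
$\Gamma^*=A^\top A$, where $A$ is the $p^2\times p^2$ matrix of the linear map
$U\mapsto U\Sigma^*+\Sigma^*U^\top$. We regard $\Gamma^*$ as a linear map on
$\RR^{p\times p}$. By the same calculation, it is given by
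\begin{equation}
\label{eq:Gamma}
  \Gamma^*(U)=2(U\Sigma^*+\Sigma^*U^\top)\Sigma^*.
\end{equation}

\begin{lemma}
\label{lem:grad}
Suppose that $\opnorm{\Delta}{2}\le u\,\cS$ with $0<u\le1$, and let
$\eta=12u\kappa\cS^2$. Then
\begin{equation}
\label{eq:approx}
  \norm{G(M)-\Gamma^*(M-M^*)}_\infty\le\eta\big(\norm{M-M^*}_\infty+\cM\big)
  \qquad\text{for all }M\in\RR^S.
\end{equation}
\end{lemma}

\begin{proof}
Let $U=M-M^*$. By \eqref{eq:lyap},
$\hat A(M)+C=(U\Sigma^*+\Sigma^*U^\top)+(M\Delta+\Delta M^\top)$.
Multiplying on the right by $2\hat\Sigma$ and subtracting \eqref{eq:Gamma}
gives
\begin{equation}
\label{eq:identity}
  G(M)-\Gamma^*(U)
  =2(U\Sigma^*+\Sigma^*U^\top)\Delta+2(M\Delta+\Delta M^\top)\hat\Sigma .
\end{equation}
As $\opnorm{\hat\Sigma}{2}\le2\cS$, the spectral norm of the right-hand side,
and therefore its max norm, is at most
$u\cS^2(4\opnorm{U}{2}+8\opnorm{M}{2})$. Now apply \eqref{eq:kappa} and
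$\norm{M}_\infty\le\norm{U}_\infty+\cM$.
\end{proof}

\section{Consistent Support Recovery}
\label{sec:main}

From here on, we assume that $\Gamma^*_{SS}$ is invertible and that the
irrepresentability condition
\begin{equation}
\label{eq:irr}
  \opnorm{\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}}{\infty}\le1-\alpha
\end{equation}
holds for some $\alpha\in(0,1]$. Let
$\cG=\opnorm{(\Gamma^*_{SS})^{-1}}{\infty}$, and let $\hat S$ be the support of
$\hat M$. Let $c_1\ge1$ and $c_2,c_3>0$ be any constants for which the
covariance bound in Theorem~\ref{thm:cov} below holds, and put
$c_0=2c_1+c_3^{-1/2}$.

\begin{theorem}
\label{thm:main}
Let $\tau\ge1$, and suppose that
\begin{equation}
\label{eq:conditions}
  n\ge\Big(\frac{48\,c_0\cS^2\cG}{\alpha}\Big)^2\tau\kappa^2p,
  \qquad
  \lambda>\frac{24\,c_0\cS^2\cM(2-\alpha)}{\alpha}
  \sqrt{\frac{\tau\kappa^2p}{n}} .
\end{equation}
With probability at least $1-c_2\exp(-\tau p)$, both of the following hold.
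\begin{itemize}
\item[a)] Problem \eqref{eq:lasso} has exactly one solution $\hat M$. It
  satisfies $\hat S\subseteq S$ and
  \[
    \norm{\hat M-M^*}_\infty<\frac{2\cG}{2-\alpha}\lambda .
  \]
\item[b)] We have $\sign(\hat M_{jk})=\sign(M^*_{jk})$ whenever
  $|M^*_{jk}|>2\cG\lambda/(2-\alpha)$. In particular, if
  \[
    \min_{(j,k)\in S}|M^*_{jk}|>\frac{2\cG}{2-\alpha}\lambda,
  \]
  then $\hat S=S$ and all signs are recovered.
\end{itemize}
\end{theorem}

The original theorem is a special case.

\begin{corollary}[Dettling, Drton and Kolar]
\label{cor:ddk}
Let $\tau>1$, $c_C=\norm{C}_F$, $c_*=6\cG/\alpha$ and
\begin{align*}
  \tilde c=\max\Big\{&\frac{4\max\{1,\cS^2\}(4+8\cS)^2}{c_3},\
  16c_1^2\cS^2(4+8\cS)^2,\\
  &\frac{16\max\{1,\cS^2\}c_C^2}{c_3},\ 64c_1^2\cS^2c_C^2\Big\}.
\end{align*}
Statements a) and b) hold with probability at least $1-c_2\exp(-\tau p)$
provided that
\[
  n>\tau\tilde c\,dp\max\{c_*^2,1/4\},
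  \qquad
  \lambda>\frac{3\cM(2-\alpha)}{\alpha}\sqrt{\frac{\tau\tilde c\,dp}{n}} .
\]
\end{corollary}

\begin{proof}
Since $c_0\le\max\{2c_3^{-1/2},4c_1\}$, the first two terms in $\tilde c$ give
$\sqrt{\tilde c}\ge c_0\cS(4+8\cS)\ge8c_0\cS^2$. Together with $d\ge\kappa^2$,
this turns the two hypotheses into \eqref{eq:conditions}.
\end{proof}

In \citet{ddk}, the index set of the minimum in b) contains a misprint, which
we discuss in Remark~\ref{rem:min}.

Theorem~\ref{thm:main} removes the factor $c_C^2$ and replaces $d$ by
$\kappa^2$. A stable matrix is invertible, so $d\ge p$ and
Corollary~\ref{cor:ddk} always requires $n=\Omega(p^2)$. In contrast, if each
row and each column of $M^*$ has at most $s$ nonzero entries, then
$\kappa^2\le\opnorm{B}{\infty}\opnorm{B^\top}{\infty}\le s^2$. For fixed
$\alpha$, $\cS$ and $\cG$, a sample size of order $s^2p$ then suffices in
\eqref{eq:conditions}.

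To prove Theorem~\ref{thm:main}, we first show that \eqref{eq:approx} implies
a) and b), and then bound the probability that Lemma~\ref{lem:grad} applies.

\section{Deterministic Result on Support Recovery}
\label{sec:det}

\begin{theorem}
\label{thm:det}
Statements a) and b) hold whenever \eqref{eq:approx} is satisfied for some
$\eta>0$ with
\begin{equation}
\label{eq:small}
  \eta\,\cG\le\frac{\alpha}{4},
  \qquad
  \eta\,\cM<\frac{\alpha}{4}\,t_0,
  \qquad\text{where } t_0=\frac{2\lambda}{2-\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: The basic estimate.} We claim that every $M\in\RR^S$ with
$\norm{G(M)_S}_\infty\le\lambda$ satisfies
\begin{equation}
\label{eq:basic}
  \norm{M-M^*}_\infty<\cG t_0
  \qquad\text{and}\qquad
  \norm{G(M)_{S^c}}_\infty<\lambda .
\end{equation}
Let $U=M-M^*$, $R=G(M)-\Gamma^*(U)$ and $t=\lambda+\norm{R}_\infty$. The vector
$\Gamma^*_{SS}U_S=G(M)_S-R_S$ has max norm at most $t$, and
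$G(M)_{S^c}=\Gamma^*_{S^cS}U_S+R_{S^c}$. By the definition of $\cG$ and by
\eqref{eq:irr},
\[
  \norm{U}_\infty\le\cG t,
  \qquad
  \norm{G(M)_{S^c}}_\infty\le(1-\alpha)t+\norm{R}_\infty=(2-\alpha)t-\lambda .
\]
So both claims follow if $t<t_0$. This inequality holds because
\eqref{eq:approx} and \eqref{eq:small} give
\[
  t\le\lambda+\eta\,\cG t+\eta\,\cM
  <\Big(1-\frac\alpha2\Big)t_0+\frac\alpha4\,t+\frac\alpha4\,t_0,
\]
that is, $(1-\alpha/4)t<(1-\alpha/4)t_0$.

\smallskip
\textbf{Step 2: Support and error.} The objective in \eqref{eq:lasso} is
continuous and coercive, so it has a minimizer. Let $\hat M$ be any minimizer.
The first-order conditions read
\begin{equation}
\label{eq:kkt}
  |G(\hat M)_{jk}|\le\lambda,\qquad
  G(\hat M)_{jk}\hat M_{jk}=-\lambda|\hat M_{jk}|
  \qquad\text{for all }j,k.
\end{equation}
Choose $N\in\RR^S$ such that $\hat A(N)$ is the orthogonal projection of
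$\hat A(\hat M)$ onto the subspace $\hat A(\RR^S)$. By \eqref{eq:pair},
$G(N)_S=G(\hat M)_S$. Thus Step~1 applies to $N$ and gives
$\norm{G(N)_{S^c}}_\infty<\lambda$. Now $G(\hat M)-G(N)$ vanishes on $S$ and
$N$ vanishes on $S^c$, so \eqref{eq:pair} and \eqref{eq:kkt} yield
\[
  0\le\norm{\hat A(\hat M-N)}_F^2
  =\sum_{(j,k)\in S^c}\big(G(\hat M)_{jk}-G(N)_{jk}\big)\hat M_{jk}
  \le\big(\norm{G(N)_{S^c}}_\infty-\lambda\big)\norm{\hat M_{S^c}}_1 .
\]
Hence $\hat M_{S^c}=0$. Step~1 now applies to $\hat M$ itself and gives the
error bound in a). An entry of $M^*$ that exceeds this bound in absolute value
keeps its sign in $\hat M$, which proves b).

\smallskip
\textbf{Step 3: Uniqueness.} Let $\hat M+V$ also be a minimizer. Then
$V\in\RR^S$ by Step~2. Moreover, $\hat A(V)=0$, as otherwise strict convexity
of $\norm{\cdot}_F^2$ would make the objective smaller at $\hat M+V/2$.
Therefore $G(\hat M+xV)=G(\hat M)$ for all $x\in\RR$, and Step~1 gives
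$\norm{\hat M+xV-M^*}_\infty<\cG t_0$ for all $x\in\RR$. This forces $V=0$.
\end{proof}

\section{Probabilistic Analysis}
\label{sec:prob}

Like \citet{ddk}, we use Theorem~6.5 of \citet{w19}. We state it for
$N(0,\Sigma^*)$ observations, which are sub-Gaussian with parameter
$\sigma^2=\cS$.

\begin{theorem}
\label{thm:cov}
There are universal constants $c_1,c_2,c_3>0$ such that, for all $\delta\ge0$,
\[
  \mathbb{P}\left(\frac{\opnorm{\Delta}{2}}{\cS}\ge
  c_1\Big\{\sqrt{\frac pn}+\frac pn\Big\}+\delta\right)
  \le c_2\exp\big(-c_3n\min\{\delta,\delta^2\}\big).
\]
\end{theorem}

The bound remains true if $c_1$ is increased. Our convention $c_1\ge1$ thus
covers the choice $c_1>\max\{1,\cS\}$ made by \citet{ddk}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=c_0\sqrt{\tau p/n}$ and $\eta=12u\kappa\cS^2$. Then
\eqref{eq:conditions} is exactly \eqref{eq:small}. By Lemma~\ref{lem:grad} and
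Theorem~\ref{thm:det}, it remains to show that $u\le1$ and that
$\opnorm{\Delta}{2}\le u\,\cS$ with the stated probability.

By \eqref{eq:Gamma} and \eqref{eq:kappa},
$0<\cM\le\cG\norm{\Gamma^*(M^*)}_\infty\le4\kappa\cS^2\cG\cM$. Hence
$4\kappa\cS^2\cG\ge1$, and so $3u\le\eta\,\cG\le1/4$.

Take $\delta=\sqrt{\tau p/(c_3n)}$. Both $\delta$ and $\sqrt{p/n}$ are at most
$u\le1$, so
\[
  c_1\Big\{\sqrt{\frac pn}+\frac pn\Big\}+\delta
  \le2c_1\sqrt{\frac pn}+\delta\le u,
  \qquad
  c_3n\min\{\delta,\delta^2\}=\tau p .
\]
Theorem~\ref{thm:cov} now gives
$\mathbb{P}(\opnorm{\Delta}{2}\ge u\,\cS)\le c_2\exp(-\tau p)$.
\end{proof}

\section{Conclusion}

The support recovery guarantee for the Direct Lyapunov Lasso follows from the
identity \eqref{eq:identity} and the estimate \eqref{eq:basic}. The proof does
not form the sample Gram matrix, solve a restricted lasso problem or construct
a dual witness. Because the errors are kept in $p\times p$ form, sparsity
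enters through $\kappa$, which is the source of the smaller sample size. We
have not weakened the irrepresentability condition, which \citet{ddk} show to
be restrictive, and we make no claim that the order $\kappa^2p$ is optimal.

\appendix

\section{Supplementary Information for Example~\ref{ex:blocks}}
\label{app:example}

Consider first $p=2$ and the index set $S=\{(1,1),(2,1),(2,2)\}$. At $e=0$, we
have $\Sigma^*=\mathrm{diag}(1,1/2)$, and \eqref{eq:Gamma} gives
$\Gamma^*_{SS}=\mathrm{diag}(4,2,1)$ and $\Gamma^*_{S^cS}=(0,1,0)$. The
left-hand side of \eqref{eq:irr} is then $1/2$. By continuity, we may fix
$e\neq0$ such that $\Gamma^*_{SS}$ is invertible and \eqref{eq:irr} holds
strictly with $\alpha=1/3$.

For general even $p$, the matrix $\Sigma^*$ is block diagonal. By
\eqref{eq:Gamma}, the map $\Gamma^*$ sends block diagonal matrices to block
diagonal matrices and acts on each block as it does for $p=2$. Hence $\alpha$,
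$\cG$, $\cS$ and $\cM$ do not depend on $p$, and $\kappa\le2$. Fix $\tau>1$,
and fix $\lambda>0$ small enough for the minimum signal condition in b). Then
\eqref{eq:conditions} holds for $n\ge Kp$, with $K$ independent of $p$. In
Corollary~\ref{cor:ddk}, on the other hand, $\tilde c\,dp$ is of order $p^3$.

\section{Remarks on the Original Statement}

\begin{remark}
\label{rem:min}
In \citet{ddk}, the minimum in b) is printed with the additional restriction
$1\le j<k\le m$. This appears to be carried over from \citet{lin}, where the
parameter is a symmetric $m\times m$ matrix. For drift matrices, the minimum
has to run over all of $S$, and this is how the original proof uses it. Indeed,
for the lower triangular matrix in Example~\ref{ex:blocks}, the restricted
condition is vacuous and holds for every $\lambda$. Yet $0$ solves
\eqref{eq:lasso} whenever $\lambda\ge\norm{G(0)}_\infty$, an event whose
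probability tends to one as $\lambda\to\infty$. Under the restricted condition,
the first sentence of b) still gives the correct signs above the diagonal.
\end{remark}

\begin{remark}
The original proof bounds the errors in the Gram matrix and in the linear term
by the same number $\epsilon=\sqrt{\tau\tilde c\,dp/n}$. To absorb the linear
term it needs $\lambda>3(2-\alpha)\epsilon/\alpha$, which follows from the
stated condition on $\lambda$ only if $\cM\ge1$. In \eqref{eq:identity}, the
Lyapunov equation has eliminated $C$, so there is no separate linear term, and
Corollary~\ref{cor:ddk} is proved for every value of $\cM$.
\end{remark}

\end{document}
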